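# THE DISCRETE MAXIMUM PRINCIPLE FROM ONE MINIMIZATION OVER A SIMPLEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Magnanti's generalized maximum principle for fixed-time discrete optimal control problems. The hypotheses are the original ones: convex velocity sets, equality constraints continuously differentiable in the state, an objective and inequality constraints that need be differentiable only at the optimum, and positively independent gradients of the active inequalities. The proof takes one finite cover of a sphere and minimizes one function over a simplex. It uses no fixed-point, implicit function or separation theorem, and no sequence of penalized problems.

## Introduction

The discrete maximum principle is a statement about a finite-dimensional program, and it is natural to ask how little analysis its proof requires. This note shows that compactness and the elementary rules of differentiation are enough. We prove the generalized principle of Magnanti [11, Theorem 1] under its original hypotheses. The same argument covers the extension to directionally convex problems, whose proof is omitted in [11].

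The principle goes back to Halkin [7], Holtzman [8], and Canon, Cullum and Polak [2], in a line of work based on Brouwer's theorem. Magnanti replaced Brouwer's theorem by a linearization lemma resting on the implicit function theorem, a theorem of the alternative, and a rank argument with two cases. The smooth-convex principle of Ioffe and Tihomirov [9] rests on Lyusternik's theorem and separation; see also Michel [14]. Shvartsman [16] derives a nonsmooth version from a multiplier rule and a chain rule.

The shortest route that we can assemble from the literature has three stages: mix finitely many controls, apply a multiplier rule to the resulting program, and pass to all controls by compactness. (For this scheme in continuous time, see [4], [10].) The difficulty then lies in the multiplier rule. When the objective and inequality constraints are differentiable at one point only, the proofs in [12] and [1] use an implicit function theorem and a theorem of the alternative. McShane's penalty proof [13] (see also [6]) avoids both, but assumes continuously differentiable data, whereas our objective may be discontinuous everywhere except at the optimum. That obstacle can be removed with smooth one-sided bounds [15, Proposition 8.5]. One must then construct the bounds, solve a sequence of penalized problems, prove that their solutions converge, and extract a limit of normalized multipliers. The proof below keeps the mixtures and the compactness step, and replaces the whole middle stage by a single minimization.

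Its ingredients have precedents. Mixtures of controls are used in [9] and [11], and slack variables are classical. Choosing finitely many directions first, and then reaching a forbidden point with them, is the pattern of the covering proofs surveyed in [4]. Minimizing a residual norm plus a small multiple of the distance travelled is the method of Ekeland [5] and Clarke [3]. Our contribution is the arrangement, which we have not found elsewhere. State directions, controls and slacks are placed on one simplex, so that one inequality carries all the conclusions. Only the inequality components are linearized, and one small displacement of the target both absorbs the linearization error and keeps the residual from vanishing.

Our notation follows [11]. Superscripts index components, juxtaposition denotes an inner or matrix product, and vector inequalities are componentwise. The Euclidean norm is $|\cdot|$, the Jacobian matrix is $\nabla$, and $\partial_j$ is the $j$th partial derivative. Differentiability is in the sense of Fréchet. All of the analysis is in the following lemma.

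**Lemma 1:** Let $W$ be a set, let $1\le k\le \ell$, and let $\Phi:\mathbb R^n\times W\to\mathbb R^\ell$ satisfy $\Phi(\bar x,\bar w)=0$. Assume:

(i) for each $w\in W$, the function $\Phi(\cdot,w)$ is differentiable at $\bar x$, and its last $\ell-k$ components are continuously differentiable near $\bar x$;

(ii) for each $x$, the set $\Phi(x,W)$ is convex;

(iii) no value of $\Phi$ has its first $k$ components positive and its remaining components zero.

Then there is a nonzero $\pi\in\mathbb R^\ell$ with

$$\pi\nabla_x\Phi(\bar x,\bar w)=0,\qquad \pi\Phi(\bar x,w)\le0\quad\text{for all }w\in W.$$

**Proof:** Put $d(v,w)=\nabla_x\Phi(\bar x,\bar w)v+\Phi(\bar x,w)$. It suffices to find a unit vector $\pi$ with $\pi d(v,w)\le0$ for all $v\in\mathbb R^n$ and $w\in W$. Indeed, $w=\bar w$ then gives the first conclusion and $v=0$ the second.

Suppose that there is none. The open sets $\{\pi:\pi d(v,w)>0\}$ then cover the unit sphere. By compactness there are finitely many vectors $d_j=d(v_j,w_j)$, $j=1,\dots,D$, and a number $c>0$ such that

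$$\max_j\ \pi d_j\ \ge\ 2c\qquad\text{for every unit vector }\pi. \tag{1}$$

For $\theta\in\mathbb R^D$, set $x(\theta)=\bar x+\sum_j\theta^jv_j$ and

$$\Psi(\theta)=\Big(1-\sum_j\theta^j\Big)\Phi(x(\theta),\bar w)+\sum_j\theta^j\,\Phi(x(\theta),w_j).$$

By (i), $\Psi$ is differentiable at $0$, with $\Psi(0)=0$ and $\partial_j\Psi(0)=d_j$. Let $\Lambda(\theta)$ be $\Psi(\theta)$ with its first $k$ components replaced by those of $\sum_j\theta^jd_j$. Then $\Lambda$ is continuously differentiable near $0$, $\partial_j\Lambda(0)=d_j$, and $\Psi(\theta)-\Lambda(\theta)=o(|\theta|)$. Fix $\varepsilon\in(0,1]$ so small that, at every point of the simplex $\Delta=\{\theta\ge0:\sum_j\theta^j\le\varepsilon\}$, the function $\Lambda$ is continuously differentiable and

$$|\partial_j\Lambda(\theta)-d_j|<c\quad(j=1,\dots,D),\qquad |\Psi(\theta)-\Lambda(\theta)|<\frac{c\varepsilon}{2k}. \tag{2}$$

Let $b\in\mathbb R^\ell$ have its first $k$ components equal to $c\varepsilon/(2k)$ and the rest zero. Then $\Lambda(\theta)\ne b$ for all $\theta\in\Delta$. Otherwise, by (2), $\Psi(\theta)$ would have its first $k$ components positive and the rest zero. This is excluded by (iii), because $\Psi(\theta)$ is a value of $\Phi$ by (ii).

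Now let $\theta_*$ minimize over $\Delta$ the function

$$\varphi(\theta)=|b-\Lambda(\theta)|+c\sum_j\theta^j ,$$

which is differentiable there since $\Lambda\ne b$. We have $c\sum_j\theta_*^j\le\varphi(\theta_*)\le\varphi(0)=|b|<c\varepsilon$. So any component of $\theta_*$ can be increased slightly without leaving $\Delta$, and

$$0\le\partial_j\varphi(\theta_*)=c-\pi\,\partial_j\Lambda(\theta_*)\quad(j=1,\dots,D),\qquad\text{where }\ \pi=\frac{b-\Lambda(\theta_*)}{|b-\Lambda(\theta_*)|}.$$

By (2), $\pi d_j<2c$ for every $j$. This contradicts (1). ∎

## I. Problem Statement

The control problem has states $x_0,\dots,x_T\in\mathbb R^n$ and controls $u_t$ in arbitrary given sets $\Omega_t$. The function $g_0$ is real valued, and the other functions are vector valued.

$$
\begin{aligned}
\max\ \ & g_0(x_T)\\
\text{subject to}\ \ & x_{t+1}-x_t=f_t(x_t,u_t),\quad u_t\in\Omega_t &&(t=0,\dots,T-1)\\
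& h(x_0)=0,\quad g(x_T)=0\\
& q_t(x_t)\le0 &&(t=0,\dots,T).
\end{aligned}\tag{P}
$$

The hypotheses at a solution $(\bar x_t,\bar u_t)$ are as follows, for all relevant $t$.

H1) Each $f_t(\cdot,u)$, $u\in\Omega_t$, is continuously differentiable near $\bar x_t$.

H2) Each set $f_t(x,\Omega_t)$, $x\in\mathbb R^n$, is convex.

H3) $h$ and $g$ are continuously differentiable near $\bar x_0$ and $\bar x_T$ respectively, $g_0$ is differentiable at $\bar x_T$, and $q_t$ is differentiable at $\bar x_t$.

H4) $\nabla h(\bar x_0)$ and $\nabla g(\bar x_T)$ have full row rank.

H5) The only $\lambda\le0$ with $\lambda\nabla q_t(\bar x_t)=0$ and $\lambda q_t(\bar x_t)=0$ is $\lambda=0$.

We say that the *discrete maximum principle* holds if there are vectors $p_0,\dots,p_T,\alpha,\beta$ and a scalar $\beta_0\ge0$, not all zero, and vectors $\lambda_0,\dots,\lambda_T\le0$, such that:

1) $p_{t+1}f_t(\bar x_t,\bar u_t)\ge p_{t+1}f_t(\bar x_t,u)$ for $u\in\Omega_t$ and $t<T$;

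2) $p_t-p_{t+1}=p_{t+1}\nabla_xf_t(\bar x_t,\bar u_t)+\lambda_t\nabla q_t(\bar x_t)$ for $t<T$;

3) $p_0=\alpha\nabla h(\bar x_0)$ and $p_T=\beta_0\nabla g_0(\bar x_T)+\beta\nabla g(\bar x_T)+\lambda_T\nabla q_T(\bar x_T)$;

4) $\lambda_tq_t(\bar x_t)=0$ for $t\le T$.

The main theorem concerns a more general problem in $y\in\mathbb R^N$, $z\in\mathbb R^M$ and $u$. Here $U$ is any set, and $F,G,H,Q,\bar Q$ take values in $\mathbb R,\mathbb R^m,\mathbb R^r,\mathbb R^{s_1},\mathbb R^{s_2}$ respectively.

$$
\begin{aligned}
\max\ \ &F(y)\\
\text{subject to}\ \ &G(y)=0,\quad H(y,z,u)=0\\
&Q(y)\le0,\quad \bar Q(z)\le0,\quad u\in U.
\end{aligned}\tag{P$'$}
$$

The corresponding hypotheses at a solution $(\bar y,\bar z,\bar u)$ are these.

$\overline{\mathrm{H1}}$) Each $H(\cdot,\cdot,u)$, $u\in U$, is continuously differentiable near $(\bar y,\bar z)$.

$\overline{\mathrm{H2}}$) Each set $H(y,z,U)$ is convex.

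$\overline{\mathrm{H3}}$) $G$ is continuously differentiable near $\bar y$, $F$ and $Q$ are differentiable at $\bar y$, and $\bar Q$ is differentiable at $\bar z$.

$\overline{\mathrm{H4}}$) $\nabla G(\bar y)$ has full row rank.

$\overline{\mathrm{H5}}$) The only $\mu\le0$ with $\mu\nabla Q(\bar y)=0$ and $\mu Q(\bar y)=0$ is $\mu=0$, and likewise for $\bar Q$ at $\bar z$.

For $\mu\le0$, the equation $\mu Q(\bar y)=0$ says that $\mu$ vanishes on the inactive constraints. Thus $\overline{\mathrm{H5}}$ is the condition on active gradients imposed in [11].

## II. Generalized Discrete Maximum Principle

To apply Lemma 1, we regard the slacks of the objective and of the inequalities as additional controls.

**Theorem 1 (Generalized Discrete Maximum Principle):** Suppose that $(\bar y,\bar z,\bar u)$ solves P′ and that $\overline{\mathrm{H1}}$–$\overline{\mathrm{H3}}$ and $\overline{\mathrm{H5}}$ hold. Then there are a scalar $\beta_0\ge0$ and vectors $\beta,\sigma,\delta$, $\mu\le0$, $\bar\mu\le0$, with $(\beta_0,\beta,\sigma)\ne0$, such that

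(a) $-\delta=\beta_0\nabla F(\bar y)+\beta\nabla G(\bar y)+\mu\nabla Q(\bar y)$;

(b) $\delta=\sigma\nabla_yH(\bar y,\bar z,\bar u)$ and $0=\sigma\nabla_zH(\bar y,\bar z,\bar u)+\bar\mu\nabla\bar Q(\bar z)$;

(c) $\mu Q(\bar y)=0$ and $\bar\mu\bar Q(\bar z)=0$;

(d) $\sigma[H(\bar y,\bar z,\bar u)-H(\bar y,\bar z,u)]\ge0$ for all $u\in U$.

**Proof:** Let $k=1+s_1+s_2$ and $W=U\times\mathbb R^k_+$. For $x=(y,z)$ and $w=(u,\eta)$, where $\eta=(\eta_0,\eta_1,\eta_2)\in\mathbb R_+\times\mathbb R_+^{s_1}\times\mathbb R_+^{s_2}$, define

$$\Phi(x,w)=\big(F(y)-F(\bar y)-\eta_0,\ \ -Q(y)-\eta_1,\ \ -\bar Q(z)-\eta_2,\ \ G(y),\ \ H(y,z,u)\big).$$

This vanishes at $\bar x=(\bar y,\bar z)$, $\bar w=(\bar u,0,-Q(\bar y),-\bar Q(\bar z))$. Condition (i) of Lemma 1 follows from $\overline{\mathrm{H1}}$ and $\overline{\mathrm{H3}}$. Condition (ii) holds because $\Phi(x,W)$ is the product of a translated orthant, a point and the convex set $H(y,z,U)$. Condition (iii) holds because a value of the forbidden kind would give a feasible point with $F(y)>F(\bar y)$.

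Write the vector supplied by the lemma as $\pi=(\beta_0,-\mu,-\bar\mu,\beta,\sigma)$, and put $\delta=\sigma\nabla_yH(\bar y,\bar z,\bar u)$. The equation $\pi\nabla_x\Phi(\bar x,\bar w)=0$ is (a) and (b). The inequality $\pi\Phi(\bar x,w)\le0$ reads

$$\sigma H(\bar y,\bar z,u)+\mu Q(\bar y)+\bar\mu\bar Q(\bar z)\ \le\ \beta_0\eta_0-\mu\eta_1-\bar\mu\eta_2\qquad(u\in U,\ \eta\ge0). \tag{3}$$

Letting one component of $\eta$ at a time tend to infinity gives $\beta_0\ge0$, $\mu\le0$ and $\bar\mu\le0$. Taking $\eta=0$ and $u=\bar u$ gives $\mu Q(\bar y)+\bar\mu\bar Q(\bar z)\le0$. Both terms are nonnegative, so (c) holds. Taking $\eta=0$ and any $u$ now gives (d), since $H(\bar y,\bar z,\bar u)=0$.

Finally, if $(\beta_0,\beta,\sigma)=0$, then (a)–(c) and $\overline{\mathrm{H5}}$ force $\mu=0$ and $\bar\mu=0$, contrary to $\pi\ne0$. ∎

**Remark 1:** Conditions (ii) and (iii) of Lemma 1 are used only at the points $x(\theta)$, $\theta\in\Delta$, and $\varepsilon$ may be taken as small as we please. It is therefore enough that $\overline{\mathrm{H2}}$ hold near $(\bar y,\bar z)$, and that optimality hold among the feasible points with $(y,z)$ near $(\bar y,\bar z)$.

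**Corollary 1.1 (Discrete Maximum Principle):** The discrete maximum principle holds at every solution of P that satisfies H1–H3 and H5.

**Proof:** Take $y=x_T$, $z=(x_0,\dots,x_{T-1})$, $U=\Omega_0\times\dots\times\Omega_{T-1}$, $F=g_0$, $G=g$, $Q=q_T$ and $\bar Q(z)=(q_t(x_t))_{t<T}$. Let $H$ consist of $h(x_0)$ followed by the blocks $x_t+f_t(x_t,u_t)-x_{t+1}$, $t<T$. The hypotheses of Theorem 1 hold, since $H(y,z,U)$ is a product of convex sets and $\nabla\bar Q$ is block diagonal.

Write $\sigma=(-\alpha,p_1,\dots,p_T)$, $\bar\mu=(\lambda_0,\dots,\lambda_{T-1})$ and $\mu=\lambda_T$, and define $p_0=\alpha\nabla h(\bar x_0)$. Then $\delta=-p_T$, so (a) completes 3). The $x_t$ block of the second equation in (b) is 2). Since each $\lambda_tq_t(\bar x_t)$ is nonnegative, (c) gives 4). Varying one $u_t$ at a time in (d) gives 1). The multipliers are not all zero because $(\beta_0,\beta,\sigma)\ne0$. ∎

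**Remark 2:** Hypothesis H4 is not needed here. Its role in [11] is to exclude solutions of 1)–4) in which only $\alpha$ or only $\beta$ is nonzero.

## III. An Extension

Let P″ be the problem obtained from P′ by allowing $F$, $G$, $Q$ and $\bar Q$ to depend on $u$ as well, the constraint on $G$ remaining an equation. At a solution $(\bar y,\bar z,\bar u)$ we keep $\overline{\mathrm{H1}}$ and make three further assumptions. The first is the form of Holtzman's directional convexity used in [11].

H2′) Given $(y,z)$, controls $u,u'\in U$ and $\gamma\in[0,1]$, there is a $\tilde u\in U$ such that, with the arguments $y,z$ suppressed,

$$E(\tilde u)\ge\gamma E(u)+(1-\gamma)E(u')\quad\text{for }E=F,\,-Q,\,-\bar Q,$$

$$E(\tilde u)=\gamma E(u)+(1-\gamma)E(u')\quad\text{for }E=G,\,H.$$

H3′) $\overline{\mathrm{H3}}$ holds for each fixed $u\in U$.

H5′) $\overline{\mathrm{H5}}$ holds for $Q(\cdot,\bar u)$ and $\bar Q(\cdot,\bar u)$.

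**Theorem 1A:** Suppose that $(\bar y,\bar z,\bar u)$ solves P″ and that $\overline{\mathrm{H1}}$, H2′, H3′ and H5′ hold. Then there are $\beta_0\ge0$, $\beta,\sigma,\delta$, $\mu\le0$ and $\bar\mu\le0$, with $(\beta_0,\beta,\sigma)\ne0$, which satisfy (a)–(c) with the control fixed at $\bar u$, and for which $\bar u$ maximizes over $U$ the function

$$\mathcal L(u)=\beta_0F(\bar y,u)+\beta G(\bar y,u)+\mu Q(\bar y,u)+\bar\mu\bar Q(\bar z,u)+\sigma H(\bar y,\bar z,u).$$

**Proof:** Keep $k$ and $W$ as before, and set

$$\Gamma(x,u)=\big(F(y,u)-F(\bar y,\bar u),\,-Q(y,u),\,-\bar Q(z,u)\big),$$

$$\Phi(x,u,\eta)=\big(\Gamma(x,u)-\eta,\ G(y,u),\ H(y,z,u)\big),\qquad \bar w=(\bar u,\Gamma(\bar x,\bar u)).$$

Conditions (i) and (iii) of Lemma 1 hold as in Theorem 1. For (ii), take $(u,\eta),(u',\eta')\in W$ and $\gamma\in[0,1]$, choose $\tilde u$ by H2′, and put

$$\tilde\eta=\gamma\eta+(1-\gamma)\eta'+\big[\Gamma(x,\tilde u)-\gamma\Gamma(x,u)-(1-\gamma)\Gamma(x,u')\big]\ \ge\ 0.$$

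Then $\Phi(x,\tilde u,\tilde\eta)=\gamma\Phi(x,u,\eta)+(1-\gamma)\Phi(x,u',\eta')$.

The lemma yields (a) and (b) as before. Inequality (3) becomes

$$\mathcal L(u)-\beta_0F(\bar y,\bar u)\ \le\ \beta_0\eta_0-\mu\eta_1-\bar\mu\eta_2\qquad(u\in U,\ \eta\ge0).$$

At $u=\bar u$ this gives the signs and (c) as in Theorem 1, and H5′ gives $(\beta_0,\beta,\sigma)\ne0$. By (c), $\mathcal L(\bar u)=\beta_0F(\bar y,\bar u)$. Taking $\eta=0$ therefore gives $\mathcal L(u)\le\mathcal L(\bar u)$. ∎

## IV. A Separation Property

Halkin's argument passes through the separation of two linearized sets, which Magnanti recovers by modifying the proof of Theorem 1. The separating hyperplane can also be read off from the statement of the theorem.

We return to P′ and evaluate all derivatives at $(\bar y,\bar z,\bar u)$. Let $Q^A$ and $\bar Q^{\bar A}$ consist of the active components of $Q$ and $\bar Q$, and put

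$$S_1=\{v:\ \nabla F\,v>0,\ \ \nabla G\,v=0,\ \ \nabla Q^Av<0\},$$

$$S_2=\{v:\ \nabla\bar Q^{\bar A}\zeta<0\ \text{ and }\ \nabla_yH\,v+\nabla_zH\,\zeta+H(\bar y,\bar z,u)=0\ \text{ for some }\zeta\in\mathbb R^M,\ u\in U\}.$$

**Lemma 2:** In addition to the hypotheses of Theorem 1, assume that $\overline{\mathrm{H4}}$ holds, that $[\nabla_yH,\nabla_zH]$ has full row rank, and that $S_1$ and $S_2$ are nonempty. Then $\delta\ne0$, and the hyperplane $\delta v=0$ separates $S_1$ from $S_2$.

**Proof:** By (c), $\mu$ and $\bar\mu$ vanish on the inactive constraints. For $v\in S_1$, (a) gives

$$-\delta v=\beta_0\nabla F\,v+\mu\nabla Q\,v\ge0,$$

with equality only if $\beta_0=0$ and $\mu=0$. For $v\in S_2$, with its associated $\zeta$ and $u$, (b) and (d) give

$$\delta v=\bar\mu\nabla\bar Q\,\zeta-\sigma H(\bar y,\bar z,u)\ge0,$$

with equality only if $\bar\mu=0$. If $\delta$ were zero, then $\beta_0$, $\mu$ and $\bar\mu$ would all vanish. Conditions (a) and (b) would reduce to $\beta\nabla G=0$ and $\sigma[\nabla_yH,\nabla_zH]=0$. The rank assumptions would then give $(\beta_0,\beta,\sigma)=0$, contrary to Theorem 1. ∎

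## References

[1] J. Blot, "On the multiplier rules," *Optimization* 65 (1976–), 947–955, 2016; arXiv:1409.2087.

[2] M. D. Canon, C. D. Cullum and E. Polak, *Theory of Optimal Control and Mathematical Programming*, McGraw-Hill, New York, 1970.

[3] F. H. Clarke, "A new approach to Lagrange multipliers," *Math. Oper. Res.* 1 (1976), 165–174.

[4] A. V. Dmitruk and N. P. Osmolovskii, "On the proof of Pontryagin's maximum principle by means of needle variations," arXiv:1412.2363.

[5] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.* 47 (1974), 324–353.

[6] G. Haeser and D. Oliveira dos Santos, "A simple proof of existence of Lagrange multipliers," arXiv:2402.05335.

[7] H. Halkin, "A maximum principle of the Pontryagin type for systems described by nonlinear difference equations," *SIAM J. Control* 4 (1966), 90–111.

[8] J. M. Holtzman, "On the maximum principle for nonlinear discrete-time systems," *IEEE Trans. Automatic Control* 11 (1966).

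[9] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[10] A. Korytowski, "A simple proof of the maximum principle with endpoint constraints," *Control and Cybernetics* 43 (2014), no. 1.

[11] T. L. Magnanti, "Nonlinear programming and the maximum principle for discrete time optimal control problems," M.I.T. report OR 018-73, July 1973; published in *R.A.I.R.O. Recherche Opérationnelle* 9 (1975), V-3, 75–91. Statement numbers refer to the report.

[12] O. L. Mangasarian and S. Fromovitz, "The Fritz John necessary optimality conditions in the presence of equality and inequality constraints," *J. Math. Anal. Appl.* 17 (1967), 37–47.

[13] E. J. McShane, "The Lagrange multiplier rule," *Amer. Math. Monthly* 80 (1973), 922–925.

[14] Ph. Michel, "Programmes mathématiques mixtes. Application au principe du maximum en temps discret dans le cas déterministe et dans le cas stochastique," *R.A.I.R.O. Recherche Opérationnelle* 14 (1980), 1–19.

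[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] I. Shvartsman, "Necessary optimality conditions in discrete nonsmooth optimal control," *J. Optim. Theory Appl.* 153 (2012), doi:10.1007/s10957-011-9978-0.
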